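# The Range of the Higher Order Correlation Coefficients

Claude

*Autonomous unpublished manuscript*

**Summary :** The classical correlation coefficient can take any value in $[-1,1]$. We ask which values the $h\times h$ matrix of higher order polynomial correlation coefficients can take when the margins are arbitrary. This matrix is a contraction, but some strict contractions never occur as soon as $h\ge 13$. The largest centered operator norm ball of attainable matrices has a radius of exact order $(h\log h)^{-1/2}$, whereas the best fixed margins give only $1/h$. The attainable matrices fill a fraction $h^{-(1/2+o(1))h^2}$ of the volume of the contractions.

**Résumé :** On cherche quelles matrices $h\times h$ sont des matrices de coefficients de corrélation d'ordre supérieur, les marges étant libres. La plus grande boule centrée formée de telles matrices a, en norme d'opérateur, un rayon d'ordre exact $(h\log h)^{-1/2}$.

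**Key Words :** Correlation coefficients, orthogonal polynomials, Lancaster problem, attainability, large sieve.

## 1 Introduction

The higher order correlation coefficients are the coefficients of a bivariate law in the orthonormal polynomials of its margins (cf [3], [10]). In this paper we study the set of their possible values.

**Notations 1.1** *Let $h\ge2$. A law on $\mathbb R$ is admissible if it has a finite moment of order $2h$ and at least $h+1$ points in its support. Let $(X,Y)$ have law $\mathcal Q$ and admissible margins $\mu,\mu'$. Let $P_i$ and $Q_j$ be the orthonormal polynomials of $\mu$ and $\mu'$, with positive leading coefficients. We set*

$$P={}^t(P_1,\dots,P_h),\qquad Q={}^t(Q_1,\dots,Q_h),\qquad \rho=\{\{\rho_{i,j}\}\}=\mathbb E\{P(X)\,{}^tQ(Y)\}.$$

*We denote by $\mathcal R_h(\mu,\mu')$ the set of the matrices $\rho$ obtained with given margins, and by $\mathcal R_h$ the union of these sets. The elements of $\mathcal R_h$ are called attainable.*

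**Notations 1.2** *We write $|.|$ for the Euclidean norm, $\|.\|$ for the operator norm and $\|.\|_2$ for the Hilbert–Schmidt norm. Let $\mathcal B_h=\{M\in\mathbb R^{h\times h}:\|M\|\le1\}$. For a set $\mathcal S$ of matrices, we set*

$$r(\mathcal S)=\sup\{r\ge0:\ r\mathcal B_h\subset\mathcal S\}.$$

*The letter $C$ denotes positive absolute constants, which may change from line to line. "For large $h$" means that $h$ exceeds an absolute constant.*

Blacher shows that each column of $\rho$ has norm at most 1 and, more strongly, that $\rho$ represents an orthogonal projection from one subspace onto another (theorems 2.5 and 2.6 of [3]). Hence $\mathcal R_h\subset\mathcal B_h$. For the first column there is no other restriction. Indeed, any $a$ with $|a|\le1$ is obtained from $Y=\langle a,P(X)\rangle+\sqrt{1-|a|^2}\,Z$, with $X,Z$ independent and standard normal. It is then natural to ask: **is every matrix of norm less than 1 attainable and, if not, how small must the norm be?**

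Our main result (theorem 6.1) is

$$\frac{1}{C\sqrt{h\log h}}\ \le\ r(\mathcal R_h)\ \le\ r(\overline{\mathcal R_h})\ \le\ \frac{C}{\sqrt{h\log h}}.$$

For the lower bound, the margins have to be built from the matrix, because $r(\mathcal R_h(\mu,\mu'))\le64/h$ for all $\mu,\mu'$ (theorem 5.2). The upper bound holds in most directions. In a random direction, attainability is lost when $\sum\rho_{i,j}^2$ reaches the order $1/\log h$. In particular, there are unattainable matrices whose sum of squares is arbitrarily small.

We also obtain linear inequalities which are free of the margins (theorem 7.2). There exist signs $\epsilon_{i,j}$ such that, for every $(X,Y)$,

$$\Big|\sum_{i,j\le h}\epsilon_{i,j}\rho_{i,j}\Big|\le Ch\sqrt{\log h},$$

although contractions give values of order $h^{3/2}$.

The closest earlier work concerns given margins. The Lancaster problem asks for the possible diagonal matrices. It has been solved for particular laws, such as the normal law (cf [16], and [6] for further results and references). For uniform margins, McNeil, Nešlehová and Smith [13] obtain sharp bounds for each coefficient and, more generally, for the correlation of two prescribed scores. A related volume problem, for the Kendall correlations of many variables, is solved by Hansen [7]. There the attainable fraction tends to 1, in contrast with theorem 7.2. We know of no earlier estimate of the size of $\mathcal R_h$ from above other than $\mathcal R_h\subset\mathcal B_h$.

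If the signs of the $P_i$ could be chosen at random, the lower bound would follow from an argument of Salem–Zygmund type (cf [9]). These signs are not free, so in sections 3 and 4 we build laws whose geometry produces them. For the upper bound, we show in section 5 that every admissible law has a family of order $h$ nonnegative polynomials which behave almost like an orthogonal family. They impose about $h^2$ inequalities on $\rho$, while the margins provide only $O(h)$ parameters.

We do not optimize the constants. We also leave open the first order, at most 13, at which $r(\mathcal R_h)<1$.

## 2 Elementary properties

For a polynomial $g$ of degree at most $h$, we write $g=\bar g+\langle\hat g,P\rangle$, with $\bar g=\int g\,d\mu$ and $\hat g\in\mathbb R^h$. We do the same with $\mu'$ and $Q$ for a polynomial $g'$ in $y$. Primes never denote derivatives.

**Proposition 2.1** *(a) If $g,g'\ge0$ have degree at most $h$ and $\rho\in\mathcal R_h(\mu,\mu')$, then ${}^t\hat g\,\rho\,\hat g'\ge-\bar g\,\bar g'$.*

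*(b) If $|{}^tP(x)MQ(y)|\le1$ on the product of the supports, then $M\in\mathcal R_h(\mu,\mu')$.*

*(c) If $\mu=\mu'$ is the arcsine law on $[-1,1]$, then $|{}^tP(x)MQ(y)|\le2h\|M\|$ on $[-1,1]^2$.*

**Proof** For (a), we expand $\mathbb E\{g(X)g'(Y)\}\ge0$. For (b), we take the density $1+{}^tP(x)MQ(y)$ with respect to $\mu\otimes\mu'$. In (c), $P_i=\sqrt2\,T_i$, where $T_i$ is the Chebyshev polynomial. ■

We shall have to count the margins. By the classical determinant formula (cf [17], ch. 2),

$$P_i=A_i/\sqrt{D_{i-1}D_i},\tag{1}$$

where the Hankel determinants $D_i>0$ and the determinant $A_i$ are polynomials of degree $O(h)$ in $x$ and the first $2h$ moments of $\mu$.

**Proposition 2.2** *Let $\Omega\subset\mathbb R^{6h}$ and $F:\Omega\to[-1,1]^D$, with $D\le2h^2$. Suppose that each coordinate of $F$ has the form $A/\sqrt B$, where $A,B$ are polynomials of degree at most $Ch^2$ and $B>0$ on $\Omega$. Then some subset of $F(\Omega)$ with at most $\exp(Ch\log h)$ elements approximates every point of $F(\Omega)$ within $h^{-4}$ in each coordinate.*

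**Proof** The signs of $A$ and of $A^2-k^2h^{-8}B$, $1\le k\le h^4$, determine $A/\sqrt B$ within $h^{-4}$. By Warren's theorem, in the form due to Pollack and Roy, $T$ polynomials of degree at most $\Delta$ in $s$ variables, $T\ge s\ge2$, have at most $(50\Delta T/s)^s$ sign patterns (cf [12], th. 6.2.1). We keep one point for each pattern which occurs on $\Omega$. ■

## 3 Clustered laws

We now describe laws whose orthonormal polynomials can be computed in a limit.

**Notations 3.1** *Let $\mathcal E$ be the disjoint union of $[-1,1]$ and a point $*$. We give mass $1/2$ to $*$, and we put half of the arcsine law on $[-1,1]$. For $z\in[-1,1]$ and $d\ge2$, we set*

$$\psi_1(*)=1,\quad\psi_1(z)=-1,\qquad\psi_d(*)=0,\quad\psi_d(z)=-2T_{d-1}(z).$$

The functions $1,\psi_1,\psi_2,\dots$ are orthonormal on $\mathcal E$ and bounded by 2.

**Hypotheses 3.1** *Let $\mathcal C$ be a set of $N$ elements, called clusters. Each cluster $c$ has a center $x_c\in\mathbb R$, a weight $w_c>0$, a phase $\alpha_c$ and a step $\beta_c$, with $0<\alpha_c<\beta_c$. Its dates are the numbers $\tau_c(d)=\alpha_c+(d-1)\beta_c$, $d\ge1$. We suppose that $\sum w_c=1$, that the centers are distinct and that all the dates are distinct.*

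We list all the dates in increasing order as $t_N<t_{N+1}<\cdots$. We say that $c$ owns $i$ if $t_i$ is a date of $c$. For $i\ge N$ we set

$$d_c(i)=1+\operatorname{card}\{d\ge1:\tau_c(d)<t_i\},$$

so that $\sum_cd_c(i)=i$. If $c$ owns $i$, we set

$$s_i=\prod_{k\in\mathcal C:\ x_k>x_c}(-1)^{d_k(i)}.\tag{2}$$

On the product probability space $\mathcal C\times\mathcal E$, we define

$$X_\varepsilon(c,*)=x_c+\varepsilon^{\alpha_c},\qquad X_\varepsilon(c,z)=x_c+\varepsilon^{\beta_c}z\quad(z\in[-1,1]).$$

The law of $X_\varepsilon$ has an infinite compact support. Let $P_i^\varepsilon$ be its orthonormal polynomials.

**Theorem 3.1** *As $\varepsilon\to0$, each $P_i^\varepsilon(X_\varepsilon)$ converges uniformly to a function $\Phi_i$. For $i<N$, $\Phi_i$ depends only on $c$, and $\sum_{i<N}\Phi_i(c)^2=1/w_c$. For $i\ge N$ and $z\in\mathcal E$,*

$$\Phi_i(c,z)=s_i\,\psi_{d_c(i)}(z)\ \text{ if $c$ owns $i$},\qquad\Phi_i(c,z)=0\ \text{ otherwise}.$$

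**Proof** We introduce the monic polynomials $\pi_{c,1}(x)=x-\varepsilon^{\alpha_c}/2$ and

$$\pi_{c,d}(x)=2^{2-d}\varepsilon^{(d-1)\beta_c}(x-\varepsilon^{\alpha_c})\,T_{d-1}(\varepsilon^{-\beta_c}x),\qquad d\ge2.$$

Their zeros tend to 0. Since $\alpha_c<\beta_c$, the function $\varepsilon^{-\tau_c(d)}\pi_{c,d}(X_\varepsilon-x_c)$ converges uniformly on $\{c\}\times\mathcal E$ to a positive multiple of $\psi_d$.

Let $F_i(x)=x^i$ for $i<N$, and

$$F_i(x)=\varepsilon^{-t_i}\prod_{k\in\mathcal C}\pi_{k,d_k(i)}(x-x_k)\qquad\text{for }i\ge N.$$

Then $F_i$ has degree $i$ and a positive leading coefficient. On $\{c\}\times\mathcal E$, the factor of index $k\ne c$ tends to $(x_c-x_k)^{d_k(i)}$. Moreover $\tau_c(d_c(i))\ge t_i$, with equality exactly when $c$ owns $i$. Hence, for $i\ge N$, $F_i(X_\varepsilon)$ converges uniformly to a positive multiple of the announced $\Phi_i$.

The limits for $i<N$ form a basis of the functions of $c$. Each later limit is nonzero and orthogonal to all the preceding ones. The Gram–Schmidt coefficients are continuous at a linearly independent family, which proves the convergence. Finally, $\sum_{i<N}\Phi_i(c)^2=1/w_c$ holds for any orthonormal basis of the functions of $c$. ■

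The order in which the clusters are visited is a version of the greedy orderings of Leja and of Bhargava (cf [2]). What matters here is that the centers change the signs $s_i$ without changing the owners.

## 4 Attainable matrices

Until theorem 4.1, we suppose that $h$ is large.

**Notations 4.1** *Let $p=2\lceil\log h\rceil$, so that $2^p>h$. Let $\mathcal D$ be the set of the first $p^2$ primes; they are smaller than $p^3$. Let $R\in\{p^6,p^{13}\}$, let $\Lambda\in[R,2R]$ be an integer, and let $R_\ell=2^{\ell-1}R$. The system $\Sigma(R,\Lambda)$ consists of the following clusters.*

- *The main clusters $c=0,\dots,\Lambda-1$ have level 0, phase $c+1/2$ and step $\Lambda$.*
- *The $2R-\Lambda$ idle clusters have level 0, step $2h$ and distinct phases in $(h+1/2,h+1)$.*
- *The auxiliary clusters $(\ell,q,a)$, for $1\le\ell\le p$, $q\in\mathcal D$ and $0\le a<q$, have level $\ell$, phase $aR_\ell+\eta_{\ell,q,a}$ and step $qR_\ell$. The $\eta_{\ell,q,a}\in(0,1/2)$ are distinct, do not depend on $\Lambda$, and are smaller at higher levels.*

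*We denote by $I_c$ the set of the indices $i\in[N,h]$ owned by $c$.*

There are at most $p^6$ auxiliary clusters. Therefore $N\le3R$ and, thanks to the idle clusters, $N$ does not depend on $\Lambda$.

The main dates are the numbers $n+1/2$, $n\ge0$. Hence $t_i<h$ for $i\le h$, and $I_c$ is empty for an idle cluster. A cluster of level $\ell$ has a step at least $R_{\ell+1}$. For fixed $(\ell,q)$, the auxiliary clusters together have at most $h/R_\ell+1$ dates below $h$. Therefore

$$\operatorname{card}I_c\le\frac{2h}R\quad\text{for all }c,\qquad\sum_{c\ \text{auxiliary}}\operatorname{card}I_c\le\frac{3p^2h}R.\tag{3}$$

We choose the centers at random: $x_c=\xi_cy_c$. Here the $\xi_c$ are independent uniform signs, and the $y_c>0$ are fixed, distinct, and larger at higher levels. The sets $I_c$ are not random.

**Proposition 4.1** *Let $J\subset I_c$ be nonempty, with even cardinality at most $p$. Then $\mathbb E\{\prod_{i\in J}s_i\}=0$.*

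**Proof** Let $\ell$ be the level of $c$. If $\ell=p$, the step exceeds $h$ and there is no such $J$. So we suppose $\ell<p$.

The integers $b_i=\lfloor t_i/R_{\ell+1}\rfloor$, $i\in J$, are distinct and belong to $[0,h)$. The fractional part of $t_i$ exceeds every $\eta_{\ell+1,q,a}$. Hence, for $k=(\ell+1,q,a)$,

$$d_k(i)=1+n_{q,a}(b_i),\qquad n_{q,a}(b)=\operatorname{card}\{0\le b'\le b:\ b'\equiv a\bmod q\}.$$

We isolate one of the $b_i$ modulo a prime, as in hashing (cf [5]). Fix $i_0\in J$. Since $0<\prod_{i\ne i_0}|b_i-b_{i_0}|<h^p<2^{p^2}$, some $q\in\mathcal D$ does not divide this product. Let $a$ be the residue of $b_{i_0}$ modulo $q$. Reading $a+1$ modulo $q$, we have

$$n_{q,a}(b)-n_{q,a+1}(b)=\mathbb 1\{b\equiv a\}-\mathbb 1\{a=q-1\}.$$

The sum of the right side over $b=b_i$, $i\in J$, is odd. So there is a cluster $k$ of level $\ell+1$ for which $\sum_{i\in J}d_k(i)$ is odd.

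Changing $\xi_k$ into $-\xi_k$ moves $x_k$ to the other side of $x_c$. By (2), this changes the sign of $\prod_{i\in J}s_i$. ■

We use $\Sigma(R,\Lambda)$ with $R=p^{13}$ for $X$, and $\Sigma(R',R')$ with $R'=p^6$ for $Y$. The objects of the second system carry a prime. The period $\Lambda$ and the weights are adapted to the matrix.

**Proposition 4.2** *Let $\|M\|\le1$ and $e(c,c')=\sum_{i\in I_c,\,j\in I'_{c'}}M_{i,j}^2$. One can choose $\Lambda$ and the weights so that, for all $c,c'$,*

$$e(c,c')\le18\,h\,w_cw'_{c'}\qquad\text{and}\qquad w_cw'_{c'}\ge\frac1{54\,p^{19}}.$$

**Proof** Let $i(n)$ be the index of the date $n+1/2$ in the first system. For $0\le n<h$, it does not depend on $\Lambda$. We set $a_n^{c'}=\sum_{j\in I'_{c'}}M_{i(n),j}^2$ if $i(n)\le h$, and $a_n^{c'}=0$ otherwise. The rows and the columns of $M$ have norm at most 1. So, by (3),

$$\sum_{c'}a_n^{c'}\le1,\qquad A^{c'}:=\sum_{n<h}a_n^{c'}\le\frac{2h}{R'}.$$

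For a main cluster, $e(c,c')=\sum_{n\equiv c\bmod\Lambda}a_n^{c'}$.

The large sieve inequality (cf [14]) states that, for real numbers $a_0,\dots,a_{h-1}$ with sum $A$,

$$\sum_{\Lambda\le L,\ \Lambda\text{ prime}}\Lambda\sum_{c=0}^{\Lambda-1}\Big(\sum_{n\equiv c\bmod\Lambda}a_n-\frac A\Lambda\Big)^2\le(h+L^2)\sum_na_n^2.$$

We take $L=2R\le\sqrt h$ and we sum over $c'$. The right side is then at most $2h^2$. For large $h$, the interval $[R,2R]$ contains at least $p^{12}=R'^2$ primes. For one of them,

$$\Lambda\sum_{c\ \text{main}}\ \sum_{c'}\Big(e(c,c')-\frac{A^{c'}}\Lambda\Big)^2\le\frac{2h^2}{R'^2}.$$

By the Cauchy–Schwarz inequality, $\sum_{c\ \text{main}}\max_{c'}e(c,c')\le(2+\sqrt2)h/R'$.

Since $e(c,c')\le\operatorname{card}I_c$, the other clusters contribute at most $3p^2h/R\le h/R'$. Thus $\sum_c\max_{c'}e(c,c')\le5h/R'$.

We take $w'_{c'}=1/N'\ge1/(3R')$, and $w_c$ proportional to $\max_{c'}e(c,c')+h/(R'N)$. The normalizing sum is at most $6h/R'$. Hence $w_c\ge1/(18R)$ and $e(c,c')\le6hw_c/R'$, which gives both inequalities. ■

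**Theorem 4.1** *For every $h\ge2$ and every $h\times h$ matrix $M$, there exist laws $\mu,\mu'$ with infinite compact supports such that, on the product of these supports,*

$$\Big|\sum_{i,j=1}^hM_{i,j}P_i(x)Q_j(y)\Big|\le C\sqrt{h\log h}\ \|M\|.$$

*Consequently, every matrix of norm at most $1/(C\sqrt{h\log h})$ is attainable, by a law whose other coefficients $\rho_{i,j}$ all vanish.*

**Proof** By proposition 2.1 (c), we can suppose that $h$ is large. We suppose also $\|M\|=1$. We use the two systems of proposition 4.2, with independent families of signs $\xi$ and $\xi'$. Let

$$f(c,z,c',z')=\sum_{i,j=1}^hM_{i,j}\Phi_i(c,z)\Phi'_j(c',z').$$

For independent uniform signs $\sigma_i,\sigma'_j$, the inequalities of Khintchine and of Hanson–Wright (cf [8]) give

$$\Big\|\sum a_i\sigma_i\Big\|_{L^p}\le\sqrt p\,|a|,\qquad\Big\|\sum A_{i,j}\sigma_i\sigma'_j\Big\|_{L^p}\le C\big(\sqrt p\,\|A\|_2+p\|A\|\big).$$

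Since $p$ is even, the expansions of these $p$-th moments involve, in each family, only products over even sets of at most $p$ indices. By proposition 4.1, the same inequalities hold for $(s_i)_{i\in I_c}$ and $(s'_j)_{j\in I'_{c'}}$.

We fix $(c,z,c',z')$, we set $W=(w_cw'_{c'})^{-1/2}$, and we split $f$ by means of theorem 3.1.

- The part $i<N$, $j<N'$ is bounded by $W$.
- The part $i<N$, $j\ge N'$ is, given $\xi$, a linear form in the $s'_j$ whose coefficient vector has norm at most $2W$. The part $i\ge N$, $j<N'$ is symmetric.
- The remaining part is a bilinear form in $(s_i)_{i\in I_c}$ and $(s'_j)_{j\in I'_{c'}}$, whose matrix satisfies $\|A\|_2\le4W\sqrt{e(c,c')}$ and $\|A\|\le4W$.

In these bounds, as in theorem 3.1, the function $\psi_d$ carried by a cluster $c$ is normalized in $L^2(\mathcal C\times\mathcal E)$. Explicitly, in terms of the functions of notations 3.1, the Gram–Schmidt limit on the owner of $i$ is

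$$\Phi_i(c,z)=s_i\,w_c^{-1/2}\,\psi_{d_c(i)}(z),\qquad\text{so that }|\Phi_i|\le2w_c^{-1/2}.$$

Therefore, by proposition 4.2,

$$\|f(c,z,c',z')\|_{L^p}\le CW\big(\sqrt{p\,e(c,c')}+p\big)\le C(\sqrt{ph}+p^{11})\le C\sqrt{ph}.$$

On $[-1,1]$, $f$ is a polynomial of degree at most $h$ in each of $z$ and $z'$. Such a polynomial is bounded by $\sqrt2$ times its largest absolute value at the zeros of $T_{2h}$ (cf [4]). So $\sup|f|$ is at most twice the maximum of $|f|$ over a fixed set of $NN'(2h+1)^2\le h^4\le e^{2p}$ points. It follows that $\mathbb E\{\sup|f|\}\le C\sqrt{ph}$.

We fix $\xi,\xi'$ for which $\sup|f|\le C\sqrt{ph}$. By theorem 3.1, the laws of $X_\varepsilon$ and $Y_\varepsilon$ have the required property when $\varepsilon$ is small. The last assertion follows from the density used in proposition 2.1 (b). ■

## 5 Nonnegative polynomials

In this section $\mu$ is an arbitrary admissible law and $n=\lfloor h/2\rfloor+1$. We use the change of density of Lewis [11] in $L^4(\mu)$, and we recall its construction.

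Consider the vectors $S$ of $n$ polynomials of degree less than $n$ such that $\int|S|^4d\mu=n$. They form a compact set. We choose $S$ so as to maximize the absolute value of the determinant of its coefficients. Replacing $S$ by a multiple of $(\mathbb I+tA)S$ and differentiating at $t=0$, we get $\operatorname{tr}A=\int|S|^2\langle S,AS\rangle d\mu$ for every matrix $A$. The components of $S$ span the constants, so $S$ never vanishes.

**Notations 5.1** *We set $K=|S|^2$, $\omega=S/|S|$, $d\kappa=K^2d\mu$, and $g_x(y)=\langle\omega(x),S(y)\rangle^2$.*

Then $g_x$ is a nonnegative polynomial of degree at most $h$, the measure $\kappa$ has mass $n$, and

$$\int\omega\,{}^t\omega\,d\kappa=\mathbb I.\tag{4}$$

**Theorem 5.1** *For every $x$,*

$$\int g_x^2\,d\mu\le1\qquad\text{and}\qquad\int\Big(\int g_xg_{x'}\,d\mu\Big)\kappa(dx')=1.$$

*Moreover,*

$$\int\bar g_x^{\,2}\,\kappa(dx)\le1\qquad\text{and}\qquad\int\Big(\int g_x^2\,d\mu\Big)\kappa(dx)\ge\frac n{16}.$$

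**Proof** By (4), $\int g_x(y)\kappa(dx)=K(y)$ and

$$\int g_xK\,d\mu=\int\langle\omega(x),\omega(y)\rangle^2\kappa(dy)=1.$$

This gives the second relation. It also gives the first, because

$$\int g_x^2\,d\mu=\int\langle\omega(x),\omega(y)\rangle^4\kappa(dy).$$

By the Cauchy–Schwarz inequality, $\bar g_x^{\,2}\le\int g_xK^{-1}d\mu$. Integrating in $x$, we obtain the third relation.

For $a\ne0$, the polynomial $\langle a,S\rangle$ has fewer than $n$ zeros. By Crofton's formula, the length of a spherical curve is $\pi$ times its mean number of intersections with a uniformly random hyperplane through the origin. So the curve $\omega$ has length at most $\pi n$.

We divide $\mathbb R$ into $4n$ intervals $L_k$ on each of which this length is at most $\pi/4$. For $x,y\in L_k$ we have $\langle\omega(x),\omega(y)\rangle^4\ge1/4$. The last integral of the statement is therefore at least $\frac14\sum_k\kappa(L_k)^2\ge n/16$. ■

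This settles the case of fixed margins.

**Theorem 5.2** *For all admissible margins, $r(\mathcal R_h(\mu,\mu'))\le64/h$. For arcsine margins, this radius is at least $1/(2h)$.*

**Proof** The lower bound follows from proposition 2.1 (b) and (c). For the upper bound we can suppose $h\ge64$.

By theorem 5.1, some $x$ satisfies $\int g_x^2d\mu\ge\frac n{16}\bar g_x^{\,2}$. Then $g=g_x/\bar g_x$ has mean 1, and $|\hat g|^2\ge n/16-1\ge h/64$. We choose $g'$ in the same way for $\mu'$. If the matrix $-r\,\hat g\,{}^t\hat g'/(|\hat g||\hat g'|)$ belongs to $\mathcal R_h(\mu,\mu')$, proposition 2.1 (a) gives $r|\hat g||\hat g'|\le1$. ■

For free margins we need many such polynomials at once.

**Proposition 5.1** *Let $h$ be large and $m=\lceil h/128\rceil$. There exist $x_1,\dots,x_m$ such that $\bar g_{x_a}\le16/\sqrt h$ and $1/8\le|\hat g_{x_a}|\le1$ for all $a$, and such that the $h\times m$ matrix $U_\mu$ with columns $\hat g_{x_a}$ satisfies $\|U_\mu\|\le12$.*

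**Proof** We draw $x_1,\dots,x_n$ independently with law $\kappa/n$. We call $a$ good if

$$\int g_{x_a}^2d\mu\ge\frac1{32},\qquad\sum_{b\ne a}\int g_{x_a}g_{x_b}\,d\mu\le128,\qquad\bar g_{x_a}^{\,2}\le\frac{128}n.$$

By theorem 5.1, the first quantity is at most 1 and has mean at least $1/16$. So the first condition holds with probability at least $1/32$. By Markov's inequality, each of the other two fails with probability at most $1/128$. Hence some draw has at least $n/64\ge h/128$ good indices, and we keep $m$ of them.

For these indices, $\bar g_{x_a}^{\,2}\le256/h$ and $1\ge|\hat g_{x_a}|^2\ge1/32-256/h\ge1/64$. The Gram matrix of the $g_{x_a}$ has nonnegative entries and row sums at most 129, so its norm is at most 129. Centering the polynomials can only decrease this norm. ■

## 6 Unattainable matrices

Let $G$ be an $h\times h$ matrix with independent standard normal entries. Then $\Theta=G/\|G\|_2$ is a uniformly distributed direction.

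We use two standard facts (cf [1]). The first is $\mathbb E\|G\|\le2\sqrt h$. The second is Gaussian concentration: a function of $G$ which is $L$-Lipschitz for $\|.\|_2$ exceeds its mean by $t$ with probability at most $\exp(-t^2/(2L^2))$.

**Theorem 6.1** *For every $h\ge2$,*

$$\frac1{C\sqrt{h\log h}}\le r(\mathcal R_h)\le r(\overline{\mathcal R_h})\le\frac C{\sqrt{h\log h}}.$$

*Moreover, with probability tending to 1 as $h\to\infty$,*

$$\phi\,\Theta\in\mathcal R_h\ \text{ for all }\ 0\le\phi\le\frac1{C\sqrt{\log h}},\qquad\phi\,\Theta\notin\overline{\mathcal R_h}\ \text{ for all }\ \phi\ge\frac C{\sqrt{\log h}}.$$

**Proof** With probability tending to 1,

$$\|G\|\le3\sqrt h\qquad\text{and}\qquad h/2\le\|G\|_2\le2h.\tag{5}$$

Both assertions of attainability then follow from theorem 4.1. For the others we can suppose that $h$ is large. By propositions 2.1 (a) and 5.1, every $\rho\in\mathcal R_h(\mu,\mu')$ satisfies

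$$({}^tU_\mu\,\rho\,U_{\mu'})_{a,b}\ge-256/h\qquad\text{for all }a,b.\tag{6}$$

*One pair of margins.* Let $Z={}^tU_\mu GU_{\mu'}$ and $\theta=\sqrt{\log h}/128$. We set

$$F(G)=\Big(\sum_{a,b\le m}\max(0,-Z_{a,b}-\theta)^2\Big)^{1/2}.$$

This function is 144-Lipschitz. Each $Z_{a,b}$ is centered normal, with standard deviation at least $1/64$. By the Cauchy–Schwarz inequality,

$$\mathbb E\{F(G)\}\ge\frac1m\sum_{a,b}\mathbf P\{Z_{a,b}\le-\theta-1\}\ge m\,\mathbf P\{N(0,1)\ge64(\theta+1)\}=h^{7/8+o(1)}.$$

By concentration, for large $h$ and uniformly in the margins,

$$\mathbf P\{\min_{a,b}Z_{a,b}\ge-\theta\}=\mathbf P\{F(G)=0\}\le\exp(-h^{3/2}).\tag{7}$$

*All pairs of margins.* Let $H$ be the $n\times n$ Hankel matrix of the measure $K\mu$, and let $v_x={}^t(1,x,\dots,x^{n-1})$. By (4), the components of $S$ are orthonormal for $K\mu$. Hence $\langle S(x),S(y)\rangle={}^tv_xH^{-1}v_y$, and

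$$g_x(y)=\frac{({}^tv_xH^{-1}v_y)^2}{{}^tv_xH^{-1}v_x}.$$

With (1), this shows that each entry $\int g_{x_a}P_i\,d\mu$ of $U_\mu$ has the form required by proposition 2.2. The variables are the $2h$ moments of $\mu$, the $2n-1$ moments in $H$ and the $m$ points $x_a$.

So there is a family of at most $\exp(Ch\log h)$ matrices $U_\mu$ which approximates all the others within $h^{-4}$ in each entry. We apply (7) to all pairs from this family. Under (5), the approximation changes each $Z_{a,b}$ by at most 1. Therefore, with probability tending to 1,

$$\min_{a,b}({}^tU_\mu GU_{\mu'})_{a,b}\le-\theta+1\qquad\text{for all admissible }\mu,\mu'.\tag{8}$$

*Conclusion.* Suppose that (5) and (8) hold, and that $\gamma G\in\overline{\mathcal R_h}$ with $\gamma>0$. For each $\delta>0$, some attainable $\rho$ satisfies $\|\rho-\gamma G\|\le\delta$. We apply (6) and (8) to its margins and obtain $\gamma(\theta-1)\le256/h+\delta$.

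Thus $\gamma\le C/(h\sqrt{\log h})$. By (5), this gives $\|\gamma G\|\le C/\sqrt{h\log h}$ and $\|\gamma G\|_2\le C/\sqrt{\log h}$, which are the two upper bounds. ■

The constants of this proof are large. A count of dimensions shows that the obstruction already appears at a moderate order.

**Theorem 6.2** *If $h\ge13$, almost every orthogonal matrix, for the Haar measure, lies outside $\overline{\mathcal R_h}$. In particular, some matrices of norm less than 1 are not attainable.*

**Proof** The polynomials $P_1$ and $P_2$ have no common zero, so we can set $u=P/|P|$ and $v=Q/|Q|$. Let $\mathcal Z$ be the set of all matrices $AB^{-1}$, where $A$ has columns $u(x_1),\dots,u(x_h)$, where $B$ is invertible with columns $v(y_1),\dots,v(y_h)$, and where the margins vary.

After standardization, each margin intervenes through $2h-2$ moments. So $\mathcal Z$ is a semialgebraic set of dimension at most $6h-4$, and the same holds for its closure. For $h\ge13$, we have $6h-4<h(h-1)/2$, the dimension of the orthogonal group. It is then enough to prove that every orthogonal $O\in\overline{\mathcal R_h}$ belongs to $\overline{\mathcal Z}$.

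Let $\rho\to O$ in $\mathcal R_h$. Then

$$\mathbb E|P(X)-OQ(Y)|^2=2h-2\langle\rho,O\rangle\to0.$$

We draw the $h$ pairs $(x_a,y_a)$ independently with the law $h^{-1}|Q(y)|^2\mathcal Q(dx,dy)$. Since $|u-Ov|\le2|P-OQ|/|Q|$, we get $\mathbb E\|A-OB\|_2^2\to0$.

The columns of $B$ are independent unit vectors with second moment matrix $\mathbb I/h$. Hence $\mathbb E\{(\det B)^2\}=h!/h^h$, while $|\det B|\le1$. We can therefore choose realizations along which $|\det B|$ stays bounded below and $A-OB\to0$. Then $AB^{-1}\to O$. ■

## 7 Linear inequalities and volume

The inequalities (6) depend on the margins. We now show that even the convex hull of $\mathcal R_h$ is small.

**Theorem 7.1** *For every $h\ge2$,*

$$C^{-1}h\sqrt{\log h}\le\mathbb E\Big\{\sup_{\rho\in\mathcal R_h}\langle G,\rho\rangle\Big\}\le Ch\sqrt{\log h}.$$

*The upper bound also holds if the entries of $G$ are independent uniform signs.*

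**Proof** We use the empirical method of Maurey (cf [15]), with $u$ and $v$ as in the proof of theorem 6.2. The measure $h^{-1}|P(x)||Q(y)|\mathcal Q(dx,dy)$ has mass at most 1. Consider the random matrix equal to $u(x)\,{}^tv(y)$ with $(x,y)$ drawn from this measure, and equal to 0 with the remaining probability. The sum $W$ of $h$ independent copies satisfies

$$\mathbb E\{W\}=\rho,\qquad\mathbb E\|W\|_2^2\le\|\rho\|_2^2+h\le2h.$$

For each $k\le h$, we apply (1) and proposition 2.2 to the vectors $(u(x_a),v(y_a))_{a\le k}$. They depend on $4h$ moments and $2k$ points. We obtain a fixed set $\mathcal W$ of at most $\exp(Ch\log h)$ matrices such that, for any law, every value of $W$ satisfies $\|W-W_0\|_2\le1/h$ for some $W_0\in\mathcal W$. Then $\mathbb E\|W_0\|_2^2\le5h$.

Averaging over $W$, we get, for all $G$, all $\rho\in\mathcal R_h$ and all $\lambda>0$,

$$\langle G,\rho\rangle\le\max_{V\in\mathcal W}\Big(\langle G,V\rangle-\frac\lambda2\|V\|_2^2\Big)+\frac{5\lambda h}2+\frac{\|G\|_2}h.$$

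For normal entries and for signs, $\mathbb E\exp(\lambda\langle G,V\rangle-\lambda^2\|V\|_2^2/2)\le1$. So the maximum has expectation at most $\lambda^{-1}\log\operatorname{card}\mathcal W$. The choice $\lambda=\sqrt{\log h}$ gives the upper bound.

For the lower bound, let both margins be uniform on $\{0,\dots,h\}$. Let $O$ be the $(h+1)\times h$ matrix $\{\{P_i(a)/\sqrt{h+1}\}\}$. For every permutation matrix $\Pi$, the matrix ${}^tO\Pi O$ is attainable. We can write $G={}^tO\Gamma O$, where $\Gamma$ is a standard normal matrix of size $h+1$. Then

$$\langle G,{}^tO\Pi O\rangle=\langle\Gamma,\Pi\rangle-\frac1{h+1}\sum_{a,b}\Gamma_{a,b}.$$

The last term has mean 0. We choose $\Pi$ row by row, taking the largest entry among the unused columns. This gives an expectation of at least $C^{-1}\sum_{k=2}^{h+1}\sqrt{\log k}$. ■

**Theorem 7.2** *(a) There exists a matrix $\epsilon$ of signs such that $|\langle\epsilon,\rho\rangle|\le Ch\sqrt{\log h}$ for all $\rho\in\mathcal R_h$, whereas $\max_{M\in\mathcal B_h}\langle\epsilon,M\rangle\ge h^{3/2}/C$.*

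*(b) If $\mathcal S$ is $\overline{\mathcal R_h}$ or its convex hull, then*

$$\frac1{C\sqrt{h\log h}}\le\Big(\frac{\operatorname{vol}\mathcal S}{\operatorname{vol}\mathcal B_h}\Big)^{1/h^2}\le C\sqrt{\frac{\log h}h}.$$

**Proof** A random matrix of signs satisfies $\mathbb E\|\epsilon\|\le C\sqrt h$. By theorem 7.1 and Markov's inequality, one realization satisfies both $\|\epsilon\|\le C\sqrt h$ and the bound on $\mathcal R_h$. Taking $M=\epsilon/\|\epsilon\|$, we obtain (a).

The lower bound in (b) follows from theorem 4.1. Let $\nu(.)$ be the radius of the Euclidean ball with the same volume. By Urysohn's inequality (cf [1]),

$$\nu(\mathcal S)\le\frac{\mathbb E\{\sup_{M\in\mathcal S}\langle G,M\rangle\}}{\mathbb E\|G\|_2}\le C\sqrt{\log h}.$$

By polar coordinates and Jensen's inequality,

$$\nu(\mathcal B_h)\ge\frac1{\mathbb E\|\Theta\|}=\frac{\mathbb E\|G\|_2}{\mathbb E\|G\|}\ge\frac{\sqrt h}C.\quad■$$

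## 8 Examples

### 8.1 Lancaster sequences

We apply theorem 4.1 to a diagonal matrix. Every sequence $(\rho_1,\dots,\rho_h,0,0,\dots)$ with $\max|\rho_i|\le1/(C\sqrt{h\log h})$ is a Lancaster sequence for some pair of compactly supported margins. No condition on its signs or its monotonicity is needed.

### 8.2 Hermite and Spearman correlation coefficients

Here the margins are fixed: they are normal in the first case and uniform in the second (sections 8.2 and 8.3 of [3]). By theorem 5.2, in each case some matrix of rank one and of norm $65/h$ is impossible. By theorem 4.1, for large $h$ this matrix is attained with other margins.

### 8.3 Empirical correlation coefficients

Suppose that each coordinate of a sample takes at least $h+1$ distinct values. The empirical matrix $\hat\rho^n$ of [3], restricted to $1\le i,j\le h$, is the matrix $\rho$ of the empirical law. So it belongs to $\mathcal R_h$, and the inequality of theorem 7.2 (a) holds for every such data set, without any assumption on the sampling.
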